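# OPTIMAL SAMPLE COMPLEXITY OF CORESETS WITH CALIBRATED DETERMINANTAL POINT PROCESSES

Claude

*Autonomous unpublished manuscript*

## Abstract

A coreset replaces a large data set by a few weighted points that nearly preserve a whole family of costs. For bounded Lipschitz queries of pseudo-dimension $d'$ on $d$-dimensional data, Simon-Onfroy obtained from a determinantal point process (DPP) coresets of size about $\varepsilon^{-2d/(d+1)}$, subject to a conjecture. Later kernels brought the exponent down to $2d/(d+2)$ for parametric families.

We determine the optimal size. For bounded $\alpha$-Hölder queries of pseudo-dimension $d'\ge2$, it has order

$$\varepsilon^{-\frac{2}{1+\alpha/d+1/d'}}\quad\text{if }\alpha d'\le d,\qquad\qquad\Big(\varepsilon^{-2}\log\frac1\varepsilon\Big)^{\frac1{1+2\alpha/d}}\quad\text{if }\alpha d'>d.$$

In the first regime, the gains from smoothness and from pseudo-dimension combine. In the second, the logarithm is necessary.

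The upper bound is unconditional and holds for every data set. It is attained by a projective DPP whose importance weights are adjusted by at most one half of their value. The lower bound holds for every weighted subset of the data, however it is chosen.

# Chapter 1. Introduction to coresets

## 1.1 Motivations

Let $\mathcal X$ be a multiset of $n$ points in $[-1,1]^d$, with repeated points treated as distinct items. Let $\mathcal F$ be a family of nonnegative functions on $\mathcal X$, called queries, with costs
$$L(f):=\sum_{x\in\mathcal X}f(x)>0.$$
Two properties of $\mathcal F$ make it possible to compress the data. Smoothness lets a point stand in for its neighbours, and bounded pseudo-dimension limits the number of essentially different queries. We ask how much compression the two give together.

## 1.2 The coreset property

**Definition 1 (Coreset).** A subset $\mathcal S\subseteq\mathcal X$ with weights $\omega$ is an $\varepsilon$-coreset for $\mathcal F$ if $\hat L(f):=\sum_{x\in\mathcal S}\omega(x)f(x)$ satisfies
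$$\operatorname{err}(\mathcal S,\omega):=\sup_{f\in\mathcal F}\Big|\frac{\hat L(f)}{L(f)}-1\Big|\le\varepsilon .$$

**Definition 2 (Pseudo-dimension).** For a class $\mathcal G$ of functions, $\operatorname{pdim}\mathcal G$ is the largest $k$ for which there are points $x_i$ and thresholds $r_i$ such that $(\mathbb 1\{g(x_i)\ge r_i\})_{i\le k}$ takes all $2^k$ values as $g$ ranges over $\mathcal G$.

## 1.3 State-of-the-art results on coresets

**Determinantal sampling.** Our starting point is Theorem 10 of Simon-Onfroy's report. It concerns normalized queries with Lipschitz constant $\ell$, uniform bound $M$ and pseudo-dimension $d'$. For a sufficiently large data set drawn from a density, it gives the sufficient size
$$m\gtrsim\Big(\frac{\ell^2}{\varepsilon^2}\Big(d'\log\frac M\varepsilon+\log\frac1\delta\Big)\Big)^{\frac1{1+1/d}}\tag{1.1}$$
at confidence $1-\delta$. Its proof depends on Conjecture 1 of that report.

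Bardenet, Ghosh, Simon-Onfroy, and Tran 2024 established this exponent for families with a finite-dimensional span or a Lipschitz parametrization. Chakraborty et al. 2026 obtained it for clustering. For the same two kinds of families, the wavelet DPPs of Tran, Gupta, Bardenet, and Ghosh 2026 handle Hölder queries and reach an accuracy close to $m^{-1/2-1/d}$ in the Lipschitz case. Gupta, Tran, and Ghosh 2026 obtain the rate $m^{-1/2-\alpha/d}$ for a fixed query on manifolds and point clouds. In these results, the complexity of the family does not affect the exponent.

**Discrepancy methods.** Phillips 2013 obtained the exponent $2d/(d+2)$ for Lipschitz kernels by matching nearby points. For set systems of VC-dimension $d'$, Matoušek 1995 obtained $2d'/(d'+1)$ by partial colouring. Matoušek 1996 combined local cancellation with partial colouring for the particular queries $|\langle\theta,x\rangle|$.

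**Our result.** Theorems 2 and 3 give matching bounds under smoothness and pseudo-dimension together. Apart from logarithms, the exponents of $1/\varepsilon$ compare as follows.

| Method | Exponent | $\alpha=1,\ d=4,\ d'=2$ |
|---|---|---|
| Independent sampling | $2$ | $2$ |
| Eq. (1.1), for $\alpha=1$ | $2/(1+1/d)$ | $8/5$ |
| Wavelet DPPs | $2/(1+2\alpha/d)$ | $4/3$ |
| Partial colouring | $2/(1+1/d')$ | $4/3$ |
| This paper | $2/\big(1+\alpha/d+\max\{\alpha/d,1/d'\}\big)$ | $8/7$ |

Our exponent is strictly the smallest whenever $\alpha d'<d$. In all regimes, we also remove the assumptions on the data distribution and improve the dependence on $\delta$ in eq. (1.1). We use a different kernel and different weights, and do not need Conjecture 1.

# Chapter 2. Determinantal point processes

## 2.1 Definition

A Hermitian matrix $K$ indexed by $\mathcal X$, with $0\preceq K\preceq I$, defines a random subset $\mathcal S\sim\mathcal{DPP}(K)$ through $\mathbb P[A\subseteq\mathcal S]=\det K_A$. The DPP is *projective* when $K$ is a projection, in which case $|\mathcal S|=\operatorname{rank}K$ (Hough et al. 2006).

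## 2.2 Kernel construction

Fix an integer $m\ge4$ and a probability $\mu$ on $\mathcal X$ with full support, for instance the uniform one. Distances between data points are measured in the sup norm.

**Lemma 1 (Paired cells).** *The set $\mathcal X$ has a partition into at most $m/2$ blocks of diameter at most $16m^{-1/d}$ with the following property. Each block that is not a singleton splits into nonempty cells $A_i,B_i$ whose masses $a_i\ge b_i$ satisfy*
$$b_i\le4/m,\qquad a_i\le2b_i\ \text{ unless }A_i\text{ is a singleton}.\tag{2.1}$$

*Proof.* Cut $[-1,1]^d$ into $\lfloor(m/4)^{1/d}\rfloor^d\le m/4$ equal cubes. Their side is at most $16m^{-1/d}$. In each cube, start from singletons and keep merging two groups as long as both have mass at most $4/m$. The final groups are the blocks.

Fewer than $m/4$ blocks have mass above $4/m$, and each cube holds at most one other block. A block that is not a singleton has mass at most $8/m$.

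If one point carries at least a third of the mass of such a block, separate it from the rest. Otherwise, collect points until their mass first reaches a third, at which stage it is below two thirds. In either case, calling the heavier part $A_i$ gives eq. (2.1). □

We also count singleton blocks as cells. Define
$$K_m(x,y):=\frac{\sqrt{\mu(x)\mu(y)}}{\mu(A)}\quad\text{if }x,y\text{ lie in the same cell }A,\qquad K_m(x,y):=0\quad\text{otherwise}.$$
This is a direct sum of at most $m$ rank-one projections. Hence $\mathcal{DPP}(K_m)$ draws one point from $\mu(\cdot\mid A)$ independently in each cell $A$. It is a stratified sampler, of the kind also considered by Bardenet et al. 2024 and Gupta et al. 2026.

# Chapter 3. Calibrated importance sampling

## 3.1 Variance arguments

The usual weights for a DPP are $\omega(x)=1/K_{xx}$. With these weights, no choice of kernel can turn a small pseudo-dimension into a better worst-case variance rate.

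**Proposition 1.** *Fix $d$ and $\alpha\in(0,1]$. For all large $m$, there are a data set and a family of $[1,2]$-valued queries, of pseudo-dimension one and $\alpha$-Hölder constant at most one, with the following property. For every DPP with positive diagonal and $\operatorname{Tr}K\le m$, the weights $1/K_{xx}$ give*
$$\max_f\operatorname{Var}\big[\hat L(f)/L(f)\big]\ge2^{-10}m^{-1-2\alpha/d}.$$

*Proof.* Take $n=2m$ points at mutual distances at least $n^{-1/d}$. Put $\eta=n^{-\alpha/d}/2$ and $T=\lceil16\log n\rceil$. By Hoeffding's inequality and a union bound, there are $\xi_1,\dots,\xi_T\in\{\pm1\}^{\mathcal X}$ with $\sum_j\xi_j(x)\xi_j(y)\le T/2$ whenever $x\neq y$.

The queries are $1+4j\eta+\eta\xi_j$ and the constants $1+(4j\pm2)\eta$, for $1\le j\le T$. They are totally ordered, so their pseudo-dimension is one. They have the stated Hölder constant, and the stated range for large $m$.

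Write $\pi_x=K_{xx}$. Since $K^2\preceq K$,
$$\sum_{x\ne y}\frac{|K_{xy}|^2}{\pi_x\pi_y}\le\sum_{x\ne y}\frac{|K_{xy}|^2}{\pi_x^2}\le\sum_x\Big(\frac1{\pi_x}-1\Big)=:V,$$
and $V\ge n^2/m-n=n$. Moreover,
$$\operatorname{Var}\hat L(\xi_j)=V-\sum_{x\ne y}\frac{|K_{xy}|^2}{\pi_x\pi_y}\xi_j(x)\xi_j(y).$$
The average over $j$ is therefore at least $n/2$. As $\eta\xi_j$ is one query minus the mean of two others, some query has $\operatorname{Var}\hat L(f)\ge\eta^2n/8$. We conclude using $L(f)\le2n$. □

## 3.2 Calibrating the weights

We therefore let the weights depend on the sample. Let $X_i\in A_i$ and $Y_i\in B_i$ be the points drawn by $\mathcal{DPP}(K_m)$. For $t_i\in[-\frac12,\frac12]$, set
$$\omega_t(X_i):=\frac{a_i+t_ib_i}{\mu(X_i)},\qquad\omega_t(Y_i):=\frac{b_i-t_ib_i}{\mu(Y_i)},$$
and give weight one to singleton blocks. Each weight lies between $\frac12$ and $\frac32$ times $1/K_m(x,x)$.

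**Definition 3 (Calibrated sample).** The calibrated sample is $(\mathcal S,\omega_{t^*})$, where $t^*$ minimizes the convex function $t\mapsto\operatorname{err}(\mathcal S,\omega_t)$ over this cube.

Calibration comes from survey sampling (Deville and Särndal 1992). Related ways of repairing a random sample appear in Hayakawa, Oberhauser, and Lyons 2022 for kernel quadrature, and in Smirnov and Vershynin 2026 for star discrepancy.

# Chapter 4. Optimal concentration with DPPs

Constants implied by $\lesssim$ and $\gtrsim$ are absolute, except in sections 4.4 and 4.6, where they may depend on $d,d',\alpha$. The symbols $\sigma_i$ denote independent uniform signs.

## 4.1 Regularity assumptions

Choose any normalizers $0<L_0(f)\le L(f)$, and define
$$\mathcal G:=\Big\{x\mapsto\frac{f(x)}{\mu(x)L_0(f)}\ \Big|\ f\in\mathcal F\Big\}.$$
Simon-Onfroy's normalization corresponds to $L_0=L$, with $\mu$ proportional to the diagonal of his kernel. The assumption $L(f)\ge cn$ of later papers corresponds to $L_0=cn$, with $\mu$ uniform.

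For some $\alpha\in(0,1]$, $\ell,M>0$ and integer $d'\ge2$, we assume:

1. $|g(x)-g(y)|\le\ell\|x-y\|_\infty^\alpha$ for all $g\in\mathcal G$ and $x,y\in\mathcal X$;
2. $0\le g\le M$ for all $g\in\mathcal G$;
3. $\operatorname{pdim}\mathcal G\le d'$.

One further bound uses an optional assumption:

4. the increments $\{(x,y)\mapsto g(x)-g(y)\mid g\in\mathcal G\}$ have pseudo-dimension at most $d''$, where $d''\ge2$.

By assumption 1, each $g\in\mathcal G$ oscillates on each block by at most
$$h:=16\,\ell\,m^{-\alpha/d}.$$
With $\nu_t:=\sum_{x\in\mathcal S}\omega_t(x)\mu(x)\delta_x$, the inequality $L_0\le L$ gives
$$\operatorname{err}(\mathcal S,\omega_t)\le\sup_{g\in\mathcal G}|\nu_t(g)-\mu(g)|.\tag{4.1}$$

## 4.2 Balancing the increments

**Definition 4.** For $\Delta>0$, the class $\mathcal G$ is *$\Delta$-balanced* if the following holds. For any $k\le m$ pairs $(x_i,y_i)$, each contained in one block, there is $t\in\mathbb R^k$ with
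$$\|t\|_1\ge\frac k4,\qquad\sup_{g\in\mathcal G}\Big|\sum_{i=1}^kt_i\big(g(x_i)-g(y_i)\big)\Big|\le\Delta\,m\Big(\frac km\Big)^{1/4}.$$

We use two known results.

**Packing bound (Haussler 1995).** *A class of pseudo-dimension at most $q$, with values in an interval of length $M$, has $s$-packing number at most $e(q+1)(2eM/s)^q$ in $L^1(Q)$, for every probability $Q$ and $0<s\le M$.*

In particular, the class contains an $s$-cover of size at most $(30M/s)^q$ for $0<s\le30M$.

**Partial colouring (Lovett and Meka 2015).** *Let $v_j\in\mathbb R^k$ be finitely many vectors, and let $\lambda_j\ge0$ satisfy $\sum_je^{-\lambda_j^2/16}\le k/16$. There is $t\in[-1,1]^k$ with $|\langle t,v_j\rangle|\le\lambda_j\|v_j\|_2$ for all $j$, and $|t_i|\ge\frac12$ for at least $k/2$ indices.*

**Lemma 2.** *Under assumptions 1–3, $\mathcal G$ is both $C\Delta_1$-balanced and $C\Delta_2$-balanced, where $C$ is absolute and*
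$$\Delta_1:=\sqrt{d'hM}\;m^{-\frac12-\frac1{2d'}},\qquad\Delta_2:=h\sqrt{\frac{d'\log(2+M/h)}m}.$$
*If assumption 4 holds, it is also $C\Delta_3$-balanced, where $\Delta_3:=h\sqrt{d''}\,m^{-\frac12-\frac1{2d''}}$.*

*Proof.* Fix the pairs. Let $V\subseteq[-h,h]^k$ be the set of vectors $v_g=(g(x_i)-g(y_i))_i$, and write $|v|=\|v\|_2/\sqrt k$.

*Covering numbers.* Let $Q$ be the empirical measure of the $2k$ endpoints. Then
$$|v_g-v_{g'}|^2\le\frac{2h}k\|v_g-v_{g'}\|_1\le4h\|g-g'\|_{L^1(Q)}.$$
This inequality is where smoothness and pseudo-dimension combine. With $(R,q)=(\sqrt{120hM},d')$, the packing bound gives
$$V\text{ contains a }u\text{-cover of size at most }(R/u)^{2q}\text{ for }0<u\le R,\quad\text{and}\quad\sup_V|v|\le R.\tag{4.2}$$
Under assumption 4, we can apply the packing bound to $V$ itself. This gives eq. (4.2) with $(R,q)=(\sqrt{120}\,h,d'')$.

*The bound $\Delta_2$.* Dudley's entropy integral gives
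$$\mathbb E\sup_V|\langle\sigma,v\rangle|\lesssim\sqrt k\int_0^h\sqrt{1+d'\log_+\frac{120hM}{u^2}}\,du\lesssim h\sqrt{kd'\log(2+M/h)}.$$
Take for $t$ a sign vector meeting this bound, and use $\sqrt k\le\sqrt m\,(k/m)^{1/4}$.

*The bounds $\Delta_1$ and $\Delta_3$.* We follow the chaining scheme of Matoušek 1995. Since $\frac12-\frac1{2q}\ge\frac14$, it suffices to find $t$ with $\|t\|_1\ge k/4$ and
$$\sup_V|\langle t,v\rangle|\lesssim R\sqrt q\,k^{\frac12-\frac1{2q}}.\tag{4.3}$$
For $k<32$, take $t=(1,\dots,1)$. Otherwise, let $u_j=2^{-j}R(k/32)^{-1/(2q)}$ and choose $J$ with $2^J\ge\sqrt k$. For $0\le j\le J$, take a $u_j$-cover $V_j\subseteq V$ of size at most $4^{qj}k/32$.

For $j\ge1$, link each element of $V_j$ to a nearest element of $V_{j-1}$. The difference vector has Euclidean norm at most $\sqrt k\,u_{j-1}$, and we give it the threshold $8\sqrt{qj}$. We give the elements of $V_0$ the threshold zero. Partial colouring applies because
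$$\frac k{32}\Big(1+\sum_{j\ge1}(4e^{-4})^{qj}\Big)\le\frac k{16}.$$
The resulting $t$ has $\|t\|_1\ge k/4$. Approximating $v\in V$ in $V_J$ and following the links, we get
$$|\langle t,v\rangle|\le ku_J+\sum_{j=1}^J8\sqrt{qjk}\,u_{j-1}\lesssim\sqrt{qk}\,u_0,$$
which proves eq. (4.3). □

## 4.3 Extension to all queries

The next theorem turns balancing into a uniform guarantee, with no logarithmic loss. We prove it in section 4.5.

**Theorem 1 (Calibration).** *Let $\mathcal G$ be bounded and $\Delta$-balanced, with oscillation at most $h$ on each block. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\min_{\|t\|_\infty\le1/2}\ \sup_{g\in\mathcal G}|\nu_t(g)-\mu(g)|\lesssim\Delta+\frac{h\log(1/\delta)}m.$$

It yields our main upper bound.

**Theorem 2 (Sample complexity).** *Let $\mathcal X\subseteq[-1,1]^d$ be any data set, suppose assumptions 1–3 hold, and let $\varepsilon,\delta\in(0,1)$. Put*
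$$m_1:=\Big(\frac{d'\ell M}{\varepsilon^2}\Big)^{\frac1{1+\alpha/d+1/d'}},\qquad m_2:=\Big(\frac{d'\ell^2}{\varepsilon^2}\log\Big(2+\frac M\varepsilon\Big)\Big)^{\frac1{1+2\alpha/d}}.$$
*There is an absolute constant $C$ such that, if*
$$m\ge C\bigg[1+\min\{m_1,m_2\}+\Big(\frac\ell\varepsilon\log\frac1\delta\Big)^{\frac1{1+\alpha/d}}\bigg],$$
*then the calibrated sample from $\mathcal{DPP}(K_m)$ is an $\varepsilon$-coreset for $\mathcal F$ with probability at least $1-\delta$. It has at most $m$ points and positive weights.*

*Under assumption 4, the minimum may also include $m_3:=(d''\ell^2/\varepsilon^2)^{1/(1+2\alpha/d+1/d'')}$.*

*Proof.* If $h\le\varepsilon$, then $t=0$ already gives error at most $\varepsilon$ for every sample. Otherwise $\log(2+M/h)\le\log(2+M/\varepsilon)$.

Substituting $h=16\ell m^{-\alpha/d}$ shows that $m\ge Cm_j$ implies $\Delta_j\lesssim\varepsilon/\sqrt C$. The last term in the condition on $m$ gives $h\log(1/\delta)/m\lesssim\varepsilon/C$. For $C$ large enough, lemma 2, theorem 1 and eq. (4.1) conclude the proof. □

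**Comparison with eq. (1.1).** Take $\alpha=1$. The term $m_2$ replaces the outer power $d/(d+1)$ by $d/(d+2)$. The term $m_1$ removes the logarithm when $d'=d$, and gains a further power of $\varepsilon$ when $d'<d$. The confidence term involves $\ell/\varepsilon$ in place of $\ell^2/\varepsilon^2$.

**Examples.** Take $\mu$ uniform and assume $L(f)\ge cn$.

- Consider the queries $\varphi(\langle\theta,x\rangle+s)$ with bounded parameters, where $\varphi$ is a fixed monotone $\alpha$-Hölder function. They have $d'\le d+1$. Thus $m_1$ improves on the wavelet exponent whenever $\alpha<d/(d+1)$.
- Every fixed semialgebraic family satisfies assumptions 3 and 4 (Goldberg and Jerrum 1995). For bounded Lipschitz families of this kind, the exponent of $1/\varepsilon$ in $m_3$ is strictly below $2d/(d+2)$, whatever the value of $d'$.

## 4.4 A matching lower bound

Define
$$e(m):=\begin{cases}m^{-\frac12\left(1+\frac\alpha d+\frac1{d'}\right)}&\text{if }\alpha d'\le d,\\[2pt] m^{-\frac12-\frac\alpha d}\sqrt{\log m}&\text{if }\alpha d'>d.\end{cases}$$

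**Theorem 3 (Optimality).** *Fix $d\ge1$, $d'\ge2$ and $\alpha\in(0,1]$. For every large $m$, there is an instance satisfying assumptions 1–3, with $\mu$ uniform, $L_0=n$, $\ell=1$ and $M=2$, such that*
$$\operatorname{err}(\mathcal S,\omega)\gtrsim e(m)$$
*for every $\mathcal S\subseteq\mathcal X$ with $|\mathcal S|\le m$ and all real weights $\omega$.*

The proof is in section 4.6. Theorems 2 and 3 together give the two orders stated in the abstract, as $\varepsilon\to0$ with the other parameters fixed.

## 4.5 Proof of theorem 1

By duality, calibration subtracts an $\ell^1$ penalty from the sampling error. We show that this penalty dominates the fluctuations beyond the scale $\Delta$. The localization is in the spirit of Bartlett, Bousquet, and Mendelson 2005, and of the offset processes of Liang, Rakhlin, and Sridharan 2015. We use symmetrization, contraction and Dudley's bound as in Ledoux and Talagrand 1991.

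A set $T\subseteq\mathbb R^m$ *$u$-shatters* a set $I$ of coordinates if there are levels $s_i$ such that, for each $I'\subseteq I$, some $v\in T$ has $v_i\ge s_i+u$ on $I'$ and $v_i\le s_i$ on $I\setminus I'$. Let $\operatorname{fat}(T,u)$ be the largest size of such an $I$. We need two more known results.

**Entropy bound (Mendelson and Vershynin 2003; see Rudelson and Vershynin 2006, eq. (2.10)).** *For $T\subseteq[-1,1]^m$ and $0<u<\frac12$, the logarithm of the $u$-packing number of $T$ in the norm $(\frac1m\sum_i|v_i|^8)^{1/8}$ is at most $C\operatorname{fat}(T,cu)\log(1/u)$, with $C,c>0$ absolute.*

**Concentration (Klein and Rio 2005).** *Let $\Xi=\sup_g\sum_i\xi_i(g)$, where the $\xi_i$ are independent centred processes on a countable index set. If $|\xi_i(g)|\le b$ and $\sum_i\mathbb E\xi_i(g)^2\le s^2$ for all $g$, then for $x>0$,*
$$\mathbb P[\Xi\ge\mathbb E\Xi+x]\le\exp\Big(-\frac{x^2}{2s^2+4b\,\mathbb E\Xi+3bx}\Big).$$

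**Lemma 3.** *Suppose $T\subseteq\mathbb R^m$ lies in the $\ell^1$ ball of radius $r$, and $\operatorname{fat}(T,u)\le m\,(A/(mu))^{4/3}$ for all $u>0$. Then*
$$\mathbb E\sup_{v\in T}\langle\sigma,v\rangle\lesssim A^{2/3}r^{1/3}.$$

*Proof.* We may assume $r>0$. Let $\gamma_j=2^jr/m$, and let $\kappa_j$ denote clipping to $[-\gamma_j,\gamma_j]$. Put $\varphi_0=\kappa_0$ and $\varphi_j=\kappa_j-\kappa_{j-1}$ for $j\ge1$. Applying these maps coordinatewise, we have $v=\sum_j\varphi_j(v)$.

Each $\varphi_j$ is nondecreasing and $1$-Lipschitz, so $\operatorname{fat}(\varphi_j(T),u)\le\operatorname{fat}(T,u)$.

The vector $\varphi_j(v)$ has at most $2^{1-j}m$ nonzero coordinates, each bounded by $\gamma_j$. By Hölder's inequality, a difference $z$ of two such vectors satisfies
$$\|z\|_2\lesssim2^{-3j/8}\sqrt m\,\Big(\frac1m\sum_i|z_i|^8\Big)^{1/8}.$$
We apply the entropy bound to $\varphi_j(T)/(5\gamma_j)$, and then Dudley's bound:
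$$\mathbb E\sup_T\langle\sigma,\varphi_j(v)\rangle\lesssim2^{-3j/8}\,m\int_0^{2\gamma_j}\Big(\frac A{mu}\Big)^{2/3}\sqrt{\log\frac{5\gamma_j}u}\,du\lesssim2^{-j/24}A^{2/3}r^{1/3}.$$
Summing over $j$ proves the lemma. □

*Proof of theorem 1.* **Step 1: duality.** Let $\mathcal H$ be the closed convex hull of $\mathcal G\cup-\mathcal G$. It is compact and $\Delta$-balanced, and its elements oscillate by at most $h$ on each block. For the blocks that are not singletons, put
$$Z_i(g):=a_i\big(g(X_i)-\mathbb Eg(X_i)\big)+b_i\big(g(Y_i)-\mathbb Eg(Y_i)\big),\qquad D_i(g):=b_i\big(g(X_i)-g(Y_i)\big).$$
Then $\nu_t(g)-\mu(g)=\sum_i(Z_i(g)+t_iD_i(g))$. By the minimax theorem, the quantity to bound equals $\max_{\mathcal H}\Gamma$, where
$$\Gamma(g):=\sum_i\Big(Z_i(g)-\tfrac12|D_i(g)|\Big).$$
Define the seminorm $\|g\|_*:=\sum_i\mathbb E|D_i(g)|$ and the centred variables
$$\xi_i(g):=Z_i(g)-\tfrac12\big(|D_i(g)|-\mathbb E|D_i(g)|\big),$$
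so that $\Gamma(g)=\sum_i\xi_i(g)-\frac12\|g\|_*$. For $\rho>0$, let
$$\mathcal H_\rho:=\{g\in\mathcal H:\|g\|_*\le\rho\},\qquad\Xi:=\sup_{\mathcal H_\rho}\sum_i\xi_i(g).$$

Suppose $\Xi\le\rho/2$. Then $\Gamma\le\rho/2$ on $\mathcal H_\rho$. For $g\in\mathcal H\setminus\mathcal H_\rho$, we have $\Gamma(\rho g/\|g\|_*)\le0$, so $\Gamma(g)\le0$ by positive homogeneity. It therefore suffices to prove that $\Xi\le\rho/2$ with probability at least $1-\delta$, when $\rho$ is a large constant multiple of $\Delta+h\log(1/\delta)/m$.

**Step 2: a Rademacher average.** Let $X_i',Y_i'$ be independent copies of $X_i,Y_i$. Let $(U_i,V_i)_i$ be any of the three sequences $(X_i,Y_i)_i$, $(X_i,X_i')_i$ and $(Y_i,Y_i')_i$. Put $v_i(g)=b_i(g(U_i)-g(V_i))$, and pad $v(g)$ with zeros to dimension $m$. The triangle inequality gives
$$\mathbb E|v_i(g)|\le2\,\mathbb E|D_i(g)|.\tag{4.4}$$
We claim that, when $\rho/\Delta$ exceeds an absolute constant,
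$$\mathcal R:=\mathbb E\sup_{\mathcal H_\rho}\langle\sigma,v(g)\rangle\le\rho/100.\tag{4.5}$$

Condition on the pairs, and let $T=v(\mathcal H_\rho)$. Suppose $T$ $u$-shatters $k$ coordinates, and take $t$ from definition 4 for the corresponding pairs. The set $T$ is convex and symmetric. Half the difference of two vectors realizing opposite patterns therefore gives some $v(g)\in T$ with $t_iv_i(g)\ge|t_i|u/2$ on these coordinates. As $b_i\le4/m$,
$$\frac{kum}{32}\le\sum_it_i\big(g(U_i)-g(V_i)\big)\le\Delta m\Big(\frac km\Big)^{1/4}.$$
Hence lemma 3 applies, with $A=32\Delta$ and $r=\sup_T\|v\|_1$.

By eq. (4.4), symmetrization and contraction, $\mathbb Er\le2\rho+2\mathcal R$. Jensen's inequality now gives
$$\mathcal R\lesssim\Delta^{2/3}(\rho+\mathcal R)^{1/3}.$$
If $\mathcal R>\rho/100$, this forces $\mathcal R\lesssim\Delta$ and hence $\rho\lesssim\Delta$. This proves the claim.

**Step 3: the expectation.** Split $\sum_i\xi_i$ into the part of $Z_i$ involving $X_i$, the part involving $Y_i$, and the centred absolute values. Apply symmetrization and contraction to each.

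The first part contributes at most $2\rho/100$. Indeed, by eq. (2.1), either $a_i\le2b_i$ or its $i$-th term vanishes. The other two parts contribute at most $\rho/100$ each. Thus $\mathbb E\Xi\le\rho/25$.

**Step 4: the tail.** By eqs. (2.1) and (4.4), $|Z_i|\le3b_ih$ and $\mathbb E|Z_i|\le6\,\mathbb E|D_i|$. Therefore $|\xi_i|\le14h/m$ and $\mathbb E|\xi_i|\le7\,\mathbb E|D_i|$. On $\mathcal H_\rho$, it follows that
$$\sum_i\mathbb E\xi_i(g)^2\le98h\rho/m.$$
We apply the Klein–Rio inequality, with $x=\rho/4$, to a countable dense subset of $\mathcal H_\rho$:
$$\mathbb P[\Xi>\rho/2]\le\exp\Big(-\frac{\rho m}{4000h}\Big).$$
This is at most $\delta$ for the chosen $\rho$. □

## 4.6 Proof of theorem 3

For a class $\Psi$ of functions on $n$ points and $w\in\mathbb R^n$, write
$$\operatorname{osc}(w):=\sup_{\psi,\psi'\in\Psi}|\langle w,\psi-\psi'\rangle|.$$

**Proposition 2.** *For an unbounded sequence of integers $n$ with bounded consecutive ratios, there are $n$ points in $[0,1]^d$ and a class $\Psi$ on them with the following properties. The functions and their $\alpha$-Hölder constants are bounded independently of $n$, $\operatorname{pdim}\Psi\le d'$, and*
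$$\operatorname{osc}(w)\gtrsim e(n)\|w\|_1\qquad\text{for all }w\in\mathbb R^n.$$

*Proof of theorem 3, given proposition 2.* Choose $n$ with $2m\le n\lesssim m$. Scale $\Psi$ by a constant so that $|\psi|\le\frac12$ and the Hölder constants are at most one. Take $\mathcal F=\frac32+\Psi$. Then $n\le L(f)\le2n$ and $\mathcal G=\mathcal F$.

Given $(\mathcal S,\omega)$, extend $\omega$ by zero and put $w=(\omega-1)/n$. At least $n/2$ coordinates of $w$ equal $-1/n$, so $\|w\|_1\ge\frac12$. Since $\operatorname{osc}(w)\le4\operatorname{err}(\mathcal S,\omega)$, the theorem follows. □

### 4.6.1 Three lemmas

The first lemma controls the pseudo-dimension.

**Lemma 4.** *Attach to each item $x$ a vector $\phi_x\in\mathbb R^k$ with positive first coordinate. Let $\Psi_\tau=\{x\mapsto\chi_{\tau,x}(\langle\theta,\phi_x\rangle)\mid\theta\in\Theta\}$, where $\Theta\subseteq\mathbb R^k$ and each $\chi_{\tau,x}$ is nondecreasing. If the classes $\Psi_\tau$ take values in pairwise disjoint intervals, then $\operatorname{pdim}\bigcup_\tau\Psi_\tau\le k$.*

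*Proof.* Suppose $k+1$ items are shattered. Take $\lambda\ne0$ with $\sum_i\lambda_i\phi_{x_i}=0$. The first coordinates force $\lambda$ to have entries of both signs.

Shattering gives $\psi,\psi'$ with $\psi(x_i)>\psi'(x_i)$ where $\lambda_i>0$, and $\psi(x_i)<\psi'(x_i)$ where $\lambda_i<0$. These functions cross, so they belong to the same $\Psi_\tau$. Let $\theta,\theta'$ be their parameters. Monotonicity gives $\lambda_i\langle\theta-\theta',\phi_{x_i}\rangle>0$ whenever $\lambda_i\ne0$. These numbers sum to zero, a contradiction. □

The second lemma places the items in the cube.

**Lemma 5.** *Let $k\ge2$ and $0<\beta<d/(k-1)$. For any $y_1,\dots,y_n\in[0,1]^{k-1}$, there are $x_1,\dots,x_n\in[0,1]^d$ such that, for $i\ne j$,*
$$\|x_i-x_j\|_\infty\gtrsim n^{-1/d},\qquad\|y_i-y_j\|_\infty\lesssim\|x_i-x_j\|_\infty^\beta.$$
*The constants depend only on $d,k,\beta$.*

*Proof.* The Hilbert curve maps $[0,1]$ onto $[0,1]^{k-1}$ and is $\frac1{k-1}$-Hölder. Choose preimages $s_i$ of the $y_i$, and relabel so that they are nondecreasing. The integers $\iota_i=i+\lfloor ns_i\rfloor\le2n$ are distinct and satisfy $n|s_i-s_j|\le|\iota_i-\iota_j|$.

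Let $P$ be minimal with $2^{dP}>2n$. The $P$ digits of $\iota_i$ in base $2^d$, most significant first, specify nested dyadic subcubes of $[0,1]^d$. Let $z_l(i)$ be the lower corner of the subcube of generation $l$, and set
$$x_i:=\frac13\Big(z_P(i)+\sum_{l=1}^Pl^{-2}z_l(i)\Big)\in[0,1]^d.$$

Suppose $\iota_i$ and $\iota_j$ first differ at digit $l$. Consider a coordinate in which their subcubes then separate. The differences $z_{l'}(i)-z_{l'}(j)$ in this coordinate vanish for $l'<l$. For $l'\ge l$, they have a common sign and size at least $2^{-l'}$. Hence
$$\|x_i-x_j\|_\infty\ge\tfrac13\max\{2^{-P},\,l^{-2}2^{-l}\}.$$
This gives the first claim. Also $|\iota_i-\iota_j|\lesssim n2^{-dl}$, so
$$\|y_i-y_j\|_\infty\lesssim2^{-dl/(k-1)}\lesssim(l^{-2}2^{-l})^\beta,$$
which gives the second. □

The third lemma is a weighted form of the half-space discrepancy bound of Alexander 1990. We include a short proof by the Fourier method of Roth and Beck.

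**Lemma 6.** *For real coefficients $c_{z,a}$, indexed by $z\in\{0,\dots,N-1\}$ and $a\in\{0,\dots,N-1\}^{k-1}$, let $F(s,\theta)=\sum c_{z,a}\mathbb 1\{z\le s+\langle\theta,a\rangle\}$. Then, with a constant depending only on $k$,*
$$\sup_{s\in\mathbb R,\ \theta\in[0,1]^{k-1}}|F(s,\theta)-F(s-\tfrac14,\theta)|\gtrsim N^{-1/2}\|c\|_2.$$

*Proof.* Call the difference $G(s,\theta)$. As a function of $s$, it is supported in an interval of length $kN$, and its Fourier transform has modulus
$$\Big|\frac{\sin(\pi\zeta/4)}{\pi\zeta}\Big|\cdot\Big|\sum c_{z,a}e^{-2\pi\mathrm i\zeta(z-\langle\theta,a\rangle)}\Big|.$$
For $\zeta\in[1,2]$, the first factor is at least $1/(2\pi)$. Integrating the square of the second over $\theta\in[0,1/\zeta]^{k-1}$ gives
$$\zeta^{1-k}\sum_a\Big|\sum_zc_{z,a}e^{-2\pi\mathrm i\zeta z}\Big|^2.$$
Now integrate over $\zeta\in[1,2]$. Plancherel's identity yields $kN\sup G^2\ge(2\pi)^{-2}2^{1-k}\|c\|_2^2$. □

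### 4.6.2 Proof of proposition 2 when $\alpha d'\le d$

The functions will be staircases whose jump positions follow a Hadamard matrix.

**Construction.** Put $k=d'$ and $n=N^k/2$, where $N\ge2$ is a power of two. Let $H$ be the largest power of two not exceeding $n^{\alpha/d}$. Since $n^{\alpha/d}\le n^{1/k}<N$, the number $Q=N/(2H)$ is a positive integer. Let $(W_{uj})_{0\le u,j<H}$ be a Hadamard matrix.

The $n$ items are the integer triples $(a,q,u)$ with $a\in\{0,\dots,N-1\}^{k-1}$, $0\le q<Q$ and $0\le u<H$. Define
$$z(q,u,j):=2(jQ+q)+\frac{1+W_{uj}}2,\qquad\psi_{s,\theta}(a,q,u):=\frac1H\,\#\big\{j:z(q,u,j)\le s+\langle\theta,a\rangle\big\},$$
for $s\in\mathbb R$ and $\theta\in[0,1]^{k-1}$. These functions take values in $[0,1]$. By lemma 4 with $\phi=(1,a)$, their pseudo-dimension is at most $k$.

**Smoothness.** Each item has exactly one jump in each interval $[2Qj,2Q(j+1))$. Thus $\psi_{s,\theta}$ is within $1/H$ of $(s+\langle\theta,a\rangle)/N$ clipped to $[0,1]$. Place the items by lemma 5, with $y=a/N$ and $\beta=\alpha\le d/k$. For distinct items,
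$$|\psi(x)-\psi(x')|\le k\|y-y'\|_\infty+\frac2H\lesssim\|x-x'\|_\infty^\alpha,$$
because $1/H\le2n^{-\alpha/d}$.

**Oscillation.** Given $w$, let $c_{z,a}$ be the sum of the $w_{a,q,u}$ over the items with first component $a$ that have a jump at $z$. Then $\langle w,\psi_{s,\theta}\rangle=F(s,\theta)/H$, with $F$ as in lemma 6. For $z=2(jQ+q)$,
$$c_{z+1,a}-c_{z,a}=\sum_uW_{uj}\,w_{a,q,u}.$$
Orthogonality of $W$ gives $\|c\|_2^2\ge\frac H2\|w\|_2^2$. By lemma 6,
$$\operatorname{osc}(w)\gtrsim\frac{\|w\|_2}{\sqrt{HN}}\ge\frac{\|w\|_1}{\sqrt{HNn}}\gtrsim n^{-\frac12\left(1+\frac\alpha d+\frac1k\right)}\|w\|_1.\qquad\square$$

### 4.6.3 Proof of proposition 2 when $\alpha d'>d$

Here there is room to stack polynomially many classes at different heights, which produces the logarithm. We use the following result.

**$\Lambda(p)$ theorem (Bourgain 1989).** *Let $p>2$. Among any $D$ orthogonal functions bounded by one on a probability space, there are at least $D^{2/p}$ functions $f_i$ such that $\|\sum c_if_i\|_{L^p}\le C_p\|c\|_2$ for all coefficients $c$.*

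**Construction.** Let $k=\lfloor d/\alpha\rfloor+1$, so that $2\le k\le d'$. Fix $\gamma\in(1/k,\alpha/d)$. For large $n$, put
$$\eta=\frac\alpha d-\gamma,\qquad N=\lceil n^\gamma\rceil,\qquad h_0=n^{-\alpha/d},\qquad J=\lfloor\eta\log_2n\rfloor.$$
Then $h_0N\le2n^{-\eta}$ and $2^J\le n^\eta$.

Consider the $N^k$ frequencies $\phi\in\{N,\dots,2N-1\}\times\{0,\dots,N-1\}^{k-1}$. For $\theta$ uniform on $[0,2\pi]^k$, the functions $\sin\langle\theta,\phi\rangle$ are orthogonal, with squared norm $\frac12$.

Bourgain's theorem with $p=2k\gamma>2$ provides a set $\Phi$ of $n$ of these frequencies, since $N^{2k/p}\ge n$. Interpolating $L^2$ between $L^1$ and $L^p$ gives
$$\mathbb E_\theta\Big|\sum_{\phi\in\Phi}c_\phi\sin\langle\theta,\phi\rangle\Big|\gtrsim\|c\|_2.\tag{4.6}$$

The items are the elements of $\Phi$. Split them into groups $\Phi_1,\dots,\Phi_J$ of size at most $2n/J$. Number the vectors $\tau\in\{\pm1\}^J$ by $\iota(\tau)\in\{1,\dots,2^J\}$. For $\theta\in[0,2\pi]^k$ and $\phi\in\Phi_j$, set
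$$\psi_{\tau,\theta}(\phi):=h_0N\bigg[(2\pi k+3)\,\iota(\tau)+\frac{\langle\theta,\phi\rangle+\tau_j\sin\langle\theta,\phi\rangle}{\phi_1}\bigg].$$
The fraction lies in $[-1,2\pi k+1]$. Hence different $\tau$ give values in disjoint intervals, and $|\psi|\lesssim h_0N2^J\le2$. The maps $s\mapsto s\pm\sin s$ are nondecreasing, so lemma 4 bounds the pseudo-dimension by $k$.

**Smoothness.** Place the items by lemma 5, with $y=(\phi_2,\dots,\phi_k)/\phi_1$ and $\beta=\gamma d<\alpha\le d/(k-1)$. Two distinct items are at distance $r\gtrsim n^{-1/d}$. Since $\alpha-\beta=\eta d$,
$$|\psi(x)-\psi(x')|\le2\pi k\,h_0N\|y-y'\|_\infty+2h_0\lesssim n^{-\eta}r^\beta+h_0\lesssim r^\alpha.$$

**Oscillation.** On $\Phi_j$, we have
$$(\psi_{\tau,\theta}-\psi_{-\tau,\theta})-(\psi_{\tau,0}-\psi_{-\tau,0})=2h_0\frac N{\phi_1}\tau_j\sin\langle\theta,\phi\rangle.$$
For each $\theta$, choose the best signs $\tau$, and then average over $\theta$. Using eq. (4.6), $N/\phi_1\ge\frac12$ and the Cauchy–Schwarz inequality,
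$$\operatorname{osc}(w)\ge h_0\sum_{j=1}^J\mathbb E_\theta\Big|\sum_{\phi\in\Phi_j}\frac N{\phi_1}w_\phi\sin\langle\theta,\phi\rangle\Big|\gtrsim h_0\sum_{j=1}^J\|w|_{\Phi_j}\|_2\gtrsim h_0\sqrt{\frac Jn}\,\|w\|_1.$$
The last expression has order $e(n)\|w\|_1$. □

**Remark (Exact normalization).** If one insists on $L_0=L$, then for $d'\ge3$ theorem 3 holds with $d'-1$ in place of $d'$ in $e(m)$. In particular, the rate is unchanged when $\alpha(d'-1)>d$.

To see this, build and scale $\Psi$ as above for $d'-1$, and add $n$ copies of the point $(-1,\dots,-1)$. Let $g$ equal $1+\psi$ on the old points and $1-\frac1n\sum_i\psi(x_i)$ on the new ones. Then $\mu(g)=1$, assumptions 1 and 2 still hold, and the pseudo-dimension grows by at most one.

Let $\nu$ be a signed measure on at most $n/2$ items, with mass $\lambda$ on the new ones. Put $w_i=\nu(x_i)-\lambda/n$. Then
$$\nu(g)=\sum_iw_i+2\lambda+\langle w,\psi\rangle,\qquad|\lambda|\le2\|w\|_1.$$
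An error below $\frac12$ therefore forces $\|w\|_1\ge\frac1{11}$. The error is always at least $\operatorname{osc}(w)/2$, so proposition 2 applies.

# Chapter 5. Conclusion and perspectives

Under Hölder regularity, boundedness and finite pseudo-dimension, we found the optimal order of coreset size, including its logarithmic factor. The behaviour changes at $\alpha d'=d$. A single construction attains the optimum on both sides, on every data set, and its kernel uses neither $\alpha$ nor $d'$.

The price is the calibration step. Sampling from $K_m$ is elementary, but the weights solve a convex program in at most $m/2$ variables whose objective involves all the exact costs. We make no running-time claim for general query families. The calibrated estimator may also be biased. Proposition 1 shows that the usual unbiased weights cannot give the faster rate in mean square.

Our lower bound settles the dependence on $\varepsilon$. It leaves open the best joint dependence on $d'$, $\ell$ and $M$, the sharpness of $m_3$, and whether the loss of one unit of pseudo-dimension under exact normalization can be avoided.

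# Bibliography

Chakraborty D., Mukherjee S., Revankar G. V., and Tran H.-S. (2026). *Beyond Worst-Case Coreset Bounds for k-Clustering via Determinantal Sampling*. arXiv:2609.06394.

Gupta P., Tran H.-S., and Ghosh S. (2026). *Sampling with graph wavelet kernels: optimality and adaptivity to regularity and geometry*. arXiv:2611.29992.

Smirnov G. and Vershynin R. (2026). *Random sets are close to low-discrepancy sets*. arXiv:2607.12263.

Tran H.-S., Gupta P., Bardenet R., and Ghosh S. (2026). *State-of-art minibatches via novel DPP kernels: discretization, wavelets, and rough objectives*. arXiv:2605.13127.

Bardenet R., Ghosh S., Simon-Onfroy H., and Tran H.-S. (2024). *Small coresets via negative dependence: DPPs, linear statistics, and concentration*. arXiv:2411.00611.

Simon-Onfroy H. *Improving Sample Complexity of Coresets with Determinantal Point Processes*. Master MVA internship report.

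Hayakawa S., Oberhauser H., and Lyons T. (2022). "Positively weighted kernel quadrature via subsampling". In: *NeurIPS*.

Liang T., Rakhlin A., and Sridharan K. (2015). "Learning with square loss: localization through offset Rademacher complexity". In: *COLT*.

Lovett S. and Meka R. (2015). "Constructive discrepancy minimization by walking on the edges". In: *SIAM J. Comput.* 44.

Phillips J. M. (2013). "ε-samples for kernels". In: *SODA*. arXiv:1112.4105.

Hough J. B., Krishnapur M., Peres Y., and Virág B. (2006). "Determinantal processes and independence". In: *Probab. Surv.* 3.

Rudelson M. and Vershynin R. (2006). "Combinatorics of random processes and sections of convex bodies". In: *Ann. of Math.* 164. Equation numbers as in arXiv:math/0404192.

Bartlett P., Bousquet O., and Mendelson S. (2005). "Local Rademacher complexities". In: *Ann. Statist.* 33.

Klein T. and Rio E. (2005). "Concentration around the mean for maxima of empirical processes". In: *Ann. Probab.* 33.

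Mendelson S. and Vershynin R. (2003). "Entropy and the combinatorial dimension". In: *Invent. Math.* 152.

Matoušek J. (1996). "Improved upper bounds for approximation by zonotopes". In: *Acta Math.* 177.

Goldberg P. and Jerrum M. (1995). "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers". In: *Machine Learning* 18.

Haussler D. (1995). "Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension". In: *J. Combin. Theory Ser. A* 69.

Matoušek J. (1995). "Tight upper bounds for the discrepancy of half-spaces". In: *Discrete Comput. Geom.* 13.

Deville J.-C. and Särndal C.-E. (1992). "Calibration estimators in survey sampling". In: *J. Amer. Statist. Assoc.* 87.

Ledoux M. and Talagrand M. (1991). *Probability in Banach Spaces*. Springer.

Alexander R. (1990). "Geometric methods in the study of irregularities of distribution". In: *Combinatorica* 10.

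Bourgain J. (1989). "Bounded orthogonal systems and the Λ(p)-set problem". In: *Acta Math.* 162.
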